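\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hd}{\mathcal{H}^{d}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mres}{\mathbin{\llcorner}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\lk}{lk}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{Optimal regularity for Plateau-quasi-minimizers\\ in any co-dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
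\maketitle

\begin{abstract}
We characterize the quasi-minimizers of Plateau's problem modulo a prime, in every dimension and co-dimension. A surface of co-dimension $k$ is a Plateau-quasi-minimizer exactly when it is Ahlfors regular and its complement is a John domain of order $k-1$, a condition in which $(k-1)$-cycles take the place of pairs of points. The result holds up to the boundary, for every boundary whose Assouad dimension is smaller than the dimension of the surface. Such a characterization was known for hypersurfaces, by work of David and Semmes and, at the boundary, of Machefert. We deduce that, among Ahlfors regular surfaces, quasi-minimality is a quasisymmetric invariant and does not depend on the embedding.
\end{abstract}

\tableofcontents

\section{Introduction}

Plateau's problem asks for a surface of least area with a prescribed boundary. If area is measured with a weight that is only bounded from above and below, there is no Euler--Lagrange equation and no monotonicity formula, and the solutions are merely quasi-minimizers of the usual area. To find their optimal regularity is to find a geometric property that is both necessary and sufficient for quasi-minimality.

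For hypersurfaces this was done by David and Semmes \cite{DS98}: the surface must be Ahlfors regular and its two sides must be John domains. Their theory was carried over to finite partitions by David and Pourmohammad \cite{DP}, and to general separating sets in $\R^2$ and $\R^3$ by Labourie and Teplitskaya \cite{LT}. Machefert \cite{Mac} introduced Plateau-quasi-minimizers, which satisfy a boundary condition, and proved the characterization up to the boundary. All these works describe a hypersurface through the regions that it separates.

In higher co-dimension there are no such regions and, to our knowledge, no characterization has been given. What is known is that quasiminimal sets are Ahlfors regular and rectifiable \cite{Alm}, and even uniformly rectifiable \cite{DS00}; see \cite{Dav} for results at the boundary. These properties are not sufficient. A round sphere with a small hole has them with absolute constants, but its quasi-minimality constant blows up as the hole closes. In co-dimension at least two the usual John condition does not detect this, because curves can go around the sphere.

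In this paper we give the characterization in every co-dimension, up to the boundary.

\medskip
\textbf{Plateau-quasi-minimizers and main result.}
Fix $1\leqslant d<N$ and put $k=N-d$. Fix a prime $p$, and let $\F=\mathbb Z/p\mathbb Z$ and $G=\F^m$ for some $m\geqslant1$. A \emph{chain} $T$ is a compactly supported, rectifiable, $d$-dimensional flat chain in $\R^N$ with coefficients in $G$ \cite{Fle}. It consists of an oriented rectifiable set $\Sigma_T$ with $\Hd(\Sigma_T)<\infty$ and a multiplicity $\Sigma_T\to G\setminus\{0\}$. The basic case is $G=\mathbb Z/2\mathbb Z$, that of unoriented surfaces; its cycles of co-dimension one are the essential boundaries of bounded sets of finite perimeter. Larger groups allow triple junctions, as in soap films.

\begin{definition}[Competitor]
Let $\Gamma\subset\R^N$ be a non-empty compact set. A chain $T$ has its boundary in $\Gamma$ if $\spt\partial T\subset\Gamma$. A competitor for $T$ is a chain $T'$ with $\partial T'=\partial T$.
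\end{definition}

Plateau's problem consists in minimizing $\Hd(\Sigma_{T'})$ among competitors. We use the same notion of quasi-minimality as \cite{DS98,Mac}.

\begin{definition}[Plateau-quasi-minimizer]
A chain $T$ is a Plateau-quasi-minimizer, with constant $Q\geqslant1$, if every competitor $T'$ satisfies
\begin{equation}\label{qm}
\Hd(\Sigma_T\setminus\Sigma_{T'})\leqslant Q\,\Hd(\Sigma_{T'}\setminus\Sigma_T).
\end{equation}
\end{definition}

The characterization involves two properties of the support.

\begin{definition}[Regular support]
A chain $T$ with boundary in $\Gamma$ has regular support if, for some $C\geqslant1$, the set $S=\spt T$ satisfies
\begin{align}
\Hd(S\cap B(x,r))&\leqslant Cr^d&&\text{for all }x\in\R^N,\ r>0,\label{upper}\\
\Hd(S\cap B(x,r))&\geqslant C^{-1}r^d&&\text{whenever }x\in S\text{ and }B(x,r)\cap\Gamma=\emptyset.\label{lower}
\end{align}
\end{definition}

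The lower bound cannot be required on $\Gamma$, since a planar region with an outward cusp is area-minimizing.

\begin{definition}[John domain of order $q$]
An open set $U\subset\R^N$ is a John domain of order $q$, with constant $J$, if every reduced singular $q$-cycle $\sigma$ in $U$, with coefficients in $\F$, is the boundary of a singular chain $D$ such that
\begin{equation}\label{lens}
\dist(y,|\sigma|)\leqslant J\dist(y,\R^N\setminus U)\quad\text{for all }y\in|D|.
\end{equation}
Here $|\sigma|$ and $|D|$ are the unions of the images of the simplices of $\sigma$ and $D$.
\end{definition}

For $q=0$ this says that any two points are joined by a cigar, which is the usual John condition. In general, \eqref{lens} is the lens condition, one half of the definition of the uniform domains of higher order of Alestalo and V\"ais\"al\"a \cite{Ale,AV}; see also \cite{HY}.

We make one assumption on the boundary.

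\begin{definition}[Hypothesis H]
The set $\Gamma$ satisfies Hypothesis H if there are $C_0\geqslant1$ and $\alpha\in(0,1]$ such that, for all $x\in\R^N$ and $0<s\leqslant r$, the set $\Gamma\cap B(x,r)$ can be covered by $C_0(r/s)^{d-\alpha}$ balls of radius $s$.
\end{definition}

In other words, the Assouad dimension of $\Gamma$ is less than $d$. This allows compact Lipschitz submanifolds of dimension $d-1$, and also fractal boundaries. It implies $\Hd(\Gamma)=0$.

\begin{thm}[Characterization of Plateau-quasi-minimizers]\label{main}
Let $\Gamma$ satisfy Hypothesis H, let $T\neq0$ be a chain with boundary in $\Gamma$, and let $S=\spt T$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $T$ is a Plateau-quasi-minimizer.
\item $T$ has regular support and $\R^N\setminus S$ is a John domain of order $k-1$.
\item There are $A\geqslant1$ and a Borel function $w:\R^N\to[1,A]$ such that $T$ is the only minimizer of $\int_{\Sigma_{T'}}w\,d\Hd$ among its competitors $T'$.
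\end{enumerate}
The constants in each statement depend only on those in any other one, and on $N$, $G$, $C_0$ and $\alpha$.
\end{thm}

For example, a small circle linking a two-dimensional quasi-minimizer in $\R^4$ can be pulled off it, in the homological sense, while keeping a distance from the surface proportional to the distance from its initial position. In co-dimension at least two we do not know of an earlier proof of this even for $Q=1$.

Although (ii) concerns the complement of $S$, Alexander duality makes it a property of the metric space $S$, and it survives maps that distort area without bound. Recall that a homeomorphism $f$ is \emph{quasisymmetric} if there is a homeomorphism $\eta$ of $[0,\infty)$ such that $|a-b|\leqslant t|a-c|$ implies $|f(a)-f(b)|\leqslant\eta(t)|f(a)-f(c)|$.

\begin{thm}[Quasisymmetric invariance]\label{qs}
Let $T$ be a Plateau-quasi-minimizer in $\R^N$, with boundary in a set satisfying Hypothesis H. Let $T'$ be a $d$-dimensional chain in $\R^{N'}$, $N'>d$, with boundary in a compact $\Hd$-null set and with regular support. If there is a quasisymmetric homeomorphism from $\spt T$ onto $\spt T'$, then $T'$ is a Plateau-quasi-minimizer.
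\end{thm}

We also show that every chain with regular, linearly contractible support is a Plateau-quasi-minimizer (Proposition~\ref{contractible}), and that the quasi-minimal discs of bounded turning are exactly the Ahlfors regular quasisymmetric discs (Theorem~\ref{discs}).

\begin{rmk}
In \cite{Mac} the competitors may only differ inside a convex set, or a bi-Lipschitz image of one. Such a container makes no difference here. Suppose that $S\subset\mathcal C$, that $\pi:\R^N\to\mathcal C$ is an $L$-Lipschitz retraction, and that \eqref{qm} holds for competitors supported in $\mathcal C$. Any competitor $T'$ differs from $\pi_\#T'$, inside $\mathcal C$, on a set of measure at most $L^d\Hd(\Sigma_{T'}\setminus\mathcal C)$. Hence \eqref{qm} holds for all competitors with constant $(Q+1)L^d$.
\end{rmk}

\textbf{Necessity of the hypotheses.}
One cannot allow $\alpha=0$ in Hypothesis H. Take $N=2$, $d=1$ and $G=\mathbb Z/2\mathbb Z$. For each $j\geqslant3$, inscribe a regular polygon with $2j$ sides, of length $\ell_j$, in the circle of center $(2^{-j},0)$ and radius $4^{-j}$. Let $T$ consist of every second side of these polygons, and let $\Gamma$ consist of their vertices and the origin. The circles and the segment $[0,1]\times\{0\}$ form an Ahlfors regular set of dimension one, so $\Gamma$ satisfies the covering bound with $\alpha=0$. The discs of radius $\ell_j/2$ about the vertices are disjoint, and by slicing every competitor has length at least $\ell_j/2$ in each of them. So $T$ is a minimizer. But a curve from the center of the $j$-th polygon to a distant point must cross a gap of width $\ell_j=o(4^{-j})$, and $\R^2\setminus S$ is not a John domain.

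The theorem also fails for the mass of integral currents. Two parallel unit discs in $\R^3$ with the same orientation minimize mass, and the John constant of their complement blows up as they approach each other. One direction remains: if an integral current has multiplicity one and its reduction modulo $p$ satisfies (ii), then it minimizes a weighted mass, as one sees by reducing its competitors modulo $p$. Finally, the quasiminimal sets of \cite{Alm,DS00} are defined by a weaker inequality than \eqref{qm}, and we do not characterize that larger class.

\medskip
\textbf{Comments on the proof.}
Ahlfors regularity is proved in Section~\ref{s:AR}. In Section~\ref{s:flat} we find, at every location and scale away from $\Gamma$, a ball in which $T$ is close to a non-zero multiple of a plane. Theorem~\ref{main} is proved in Section~\ref{s:John}, and its consequences in Sections~\ref{s:example} and~\ref{s:qs}.

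The main step is Proposition~\ref{key}: a $d$-cycle lying in a very thin neighborhood of $S$, of variable thickness, bounds in a proportionally thicker one. We cover most of the cycle by flat balls, and in each ball we replace it by a multiple of $T$. The new cycle is almost entirely carried by $S$. Quasi-minimality then forces it to have small density at all scales, and a Federer--Fleming projection removes it. The John condition follows by duality. For the converse, the John condition attaches to almost every point of $S$ a $k$-chain that any competitor avoiding this point must cross.

Two ideas come from \cite{DS98}: the use of flatness in the direct implication, and the weighted problem in the converse, which is also used in \cite{Mac}. The finiteness of $G$ plays the role of the finite number of phases in \cite{DP}. The argument with cycles replaces the domains of isoperimetry of \cite{DS98,Mac}, and it does not use uniform rectifiability. Using Alexander duality to transfer quantitative properties between a set and its complement is an idea of V\"ais\"al\"a \cite{Vai}.

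\medskip
\textbf{Notations.}
Balls $B=B(x,r)$ are open, and $tB=B(x,tr)$. We give each non-zero element of $G$ the norm $1$, so that $\|T\|=\Hd\mres\Sigma_T$ and $\M(T)=\Hd(\Sigma_T)$. A chain $T$ is \emph{carried by} $V$ if $\|T\|(\R^N\setminus V)=0$. A \emph{cycle} is a chain without boundary, and an \emph{$\F$-chain} is a chain with coefficients in $\F$. A linear map $\ell:G\to\F$ sends a chain $T$ to an $\F$-chain $\ell(T)$. An oriented manifold $M$ defines a chain $[M]$.

A \emph{scale function} is a positive $1$-Lipschitz function $\rho$ on $\R^N$. Given $S$, we put
\[U_\rho=\{y\in\R^N:\dist(y,S)<\rho(y)\}.\]
Unless stated otherwise, the constants $c,C>0$ depend only on $N$, $G$, $Q$, $C_0$ and $\alpha$.

\section{Preliminary}

\subsection{Some classical properties of chains}

We use the following facts; see \cite{Fle} and \cite[4.2.26]{Fed}.
\begin{enumerate}[label=(P\arabic*)]
\item\label{push} If $\phi$ is Lipschitz, then $\phi_\#Y$ is carried by $\phi(\Sigma_Y)$. If $\phi$ is the identity near $\spt\partial Y$, then $\partial\phi_\#Y=\partial Y$. If $Y$ is a cycle, then $\phi_\#Y-Y$ bounds in the union of the segments $[y,\phi(y)]$, $y\in\spt Y$.
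\item\label{slice} If $Y$ has no boundary in $B(x,2r)\setminus\overline B(x,r)$, there is $t\in(r,2r)$ such that cutting $Y$ along $\partial B(x,t)$ creates a boundary of mass at most $r^{-1}\|Y\|(B(x,2r))$.
\item\label{isop} If $d\geqslant2$, a compactly supported $(d-1)$-dimensional cycle of mass $a$ bounds a chain of mass at most $Ca^{d/(d-1)}$. A $0$-dimensional chain of mass less than $1$ is zero.
\item\label{const} If, in an open set, a chain has no boundary and is supported in a connected relatively open piece of a $d$-plane $P$, then it equals $g[P]$ there, for some $g\in G$.
\item\label{compact} A sequence of chains supported in a fixed ball, with bounded masses and boundary masses, has a subsequence converging in the flat norm. Flat chains of finite mass are rectifiable. The mass in an open set is lower semicontinuous for flat convergence.
\end{enumerate}

By the deformation theorem, compactly supported flat chains compute the singular homology of open subsets of $\R^N$. Alexander duality \cite[Section 6.2]{Spa} gives, for compact sets $K\subset\R^N$, isomorphisms
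\begin{equation}\label{alex}
\widetilde H_{k-1}(\R^N\setminus K;\F)\simeq\check H^d(K;\F)
\end{equation}
that are compatible with inclusions. They define the linking number $\lk(Z,\sigma)\in\F$ of an $\F$-cycle $Z$ and a reduced singular $(k-1)$-cycle $\sigma$ disjoint from $\spt Z$. For coefficients in $G$ it is taken coordinate by coordinate. It is bilinear and has the following properties.
\begin{enumerate}[label=(L\arabic*)]
\item\label{L1} $\lk(Z,\sigma)=0$ if $Z$ bounds in $\R^N\setminus|\sigma|$, or if $\sigma$ bounds in $\R^N\setminus\spt Z$.
\item\label{L2} If $K$ is compact and disjoint from $|\sigma|$, and $\sigma$ does not bound in $\R^N\setminus K$, then every neighborhood of $K$ contains a polyhedral $\F$-cycle $Z$ with $\lk(Z,\sigma)\neq0$.
\end{enumerate}
To get \ref{L2}, apply \eqref{alex} to a small compact polyhedral neighborhood of $K$, and use that cohomology over a field is dual to homology.

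\subsection{Federer--Fleming projections at a variable scale}

The constructions of this subsection are standard; compare \cite[Chapter 3]{DS00}, \cite{Lab} and \cite{You}. Their constants depend only on $N$.

Let $\rho$ be a scale function. Consider the maximal closed dyadic cubes $q$ with $\diam q\leqslant\frac1{10}\min_q\rho$. They tile $\R^N$ and satisfy $\rho/22<\diam q\leqslant\rho/10$ on $q$, so the sides of two touching cubes have ratio at most $2$. Their minimal faces form a cell decomposition, which we subdivide by coning from the centers of the cells, in increasing dimension. We obtain a locally finite triangulation $\W_\rho$ of $\R^N$. Its simplices $\Delta$, which we take closed, have finitely many shapes up to similarity, and
\[c\rho(y)\leqslant\diam\Delta\leqslant\rho(y)/10\qquad(y\in\Delta,\ \dim\Delta\geqslant1).\]
Each ball $B(y,\rho(y)/2)$ meets at most $C$ simplices. Hence the $d$-skeleton $\W_\rho^d$ satisfies
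\begin{equation}\label{skel}
\Hd(\W^d_\rho\cap B(y,r))\leqslant Cr^d\quad\text{for }r\leqslant\rho(y)/2.
\end{equation}
We write $V^*$ for the union of the simplices that meet a set $V$.

\begin{lemma}\label{FF}
Let $E,K$ be compact sets with $\Hd(E)<\infty$. There is a Lipschitz map $\phi:\R^N\to\R^N$ that maps each simplex of $\W_\rho$ into itself, is the identity outside $K^*$, and satisfies
\[\phi(E)\cap K\subset\W^d_\rho,\qquad\Hd(\phi(E)\cap V)\leqslant C\Hd(E\cap V^*)\quad\text{for all Borel sets }V.\]
\end{lemma}

\begin{proof}
We compose one map for each $j=N,N-1,\dots,d+1$. Before step $j$, the current image of $E$ misses the interiors of the simplices of dimension greater than $j$ that meet $K$. In each $j$-simplex $\Delta$ meeting $K$, choose a point $\xi$ in the concentric half of $\Delta$, outside the current image of $E$. Project radially from $\xi$ onto $\partial\Delta$, and modify this projection near $\xi$ to make it Lipschitz. Use the identity on the rest of the $j$-skeleton, and extend to higher simplices by coning from their barycenters. Simplices that miss $K$ stay fixed.

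The radial projection has local Lipschitz constant at most $C\diam\Delta/|y-\xi|$ at $y$. As $d<j$, the $d$-th power of this quantity has bounded mean in $\xi$. So, for a given compact set $F\subset\Delta$, the projection of $F$ has measure at most $C\Hd(F)$ on average. We choose $\xi$ so that such a bound holds for the part in $\Delta$ of the current image of $E\cap\Delta'$, for each of the boundedly many $N$-simplices $\Delta'\supset\Delta$. At the end, $\Hd(\phi(E\cap\Delta'))\leqslant C\Hd(E\cap\Delta')$ for every $N$-simplex $\Delta'$. We sum over those that meet $V$.
\end{proof}

\begin{lemma}\label{FFcycle}
There is $c_1=c_1(N)>0$ with the following property. For every scale function $\rho$ and every cycle $Z$ with $\Hd(\spt Z)<\infty$, there is a simplicial cycle $Z^\rho$ of $\W_\rho$ such that
\begin{enumerate}[label=(\alph*)]
\item $Z^\rho-Z$ bounds in $\{y:\dist(y,\spt Z)\leqslant\rho(y)/10\}$;
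\item $\Hd(\spt Z\cap B(y,\rho(y)))\geqslant c_1\rho(y)^d$ for every $y\in\spt Z^\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{FF} with $E=\spt Z$ and $K=E^*$, and put $Z^\rho=\phi_\#Z$. This cycle is supported in $\W^d_\rho$, so it is simplicial by \ref{const}. Property (a) follows from \ref{push}. A point $y\in\spt Z^\rho$ lies in a $d$-simplex $\Delta\subset\phi(E)$. Then $c\rho(y)^d\leqslant\Hd(\Delta)\leqslant C\Hd(E\cap\Delta^*)$, and $\Delta^*\subset B(y,\rho(y))$.
\end{proof}

\subsection{Existence of solutions to the weighted Plateau problem}

\begin{prop}\label{exist}
Let $T$ be a chain, $S=\spt T$ and $A\geqslant1$. The functional
\begin{equation}\label{weighted}
T'\longmapsto\|T'\|(S)+A\|T'\|(\R^N\setminus S)
\end{equation}
has a minimizer among the competitors for $T$. Moreover, for any Borel weight $w$ with values in $[1,A]$, a chain that minimizes $\int_{\Sigma_{T'}}w\,d\Hd$ among its competitors is a Plateau-quasi-minimizer with constant $A$.
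\end{prop}

\begin{proof}
The nearest point projection onto a closed ball containing $S$ in its interior does not increase \eqref{weighted}. So there is a minimizing sequence $(T_j)$ supported in this ball, and we apply \ref{compact} to the cycles $T_j-T$. The functional equals $\M(T')+(A-1)\|T'\|(\R^N\setminus S)$, which is lower semicontinuous. For the last statement, compare the minimizer with a competitor and cancel the integral over the common part.
\end{proof}

\section{Ahlfors regularity up to the boundary}\label{s:AR}

\subsection{Ahlfors regularity result}

In this section $T$ is a Plateau-quasi-minimizer with constant $Q$ and boundary in $\Gamma$, and $S=\spt T$.

\begin{thm}[Ahlfors regularity]\label{AR}
If $\Hd(\Gamma)=0$, then $\|T\|=\Hd\mres S$ and \eqref{lower} holds. If $\Gamma$ satisfies Hypothesis H, then \eqref{upper} holds as well.
\end{thm}

We will often use the following form of \eqref{qm}: if a competitor $T'$ agrees with $T$ outside a Borel set $V$, then
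\begin{equation}\label{qmloc}
\|T\|(V)\leqslant Q\|T'\|(V).
\end{equation}

\subsection{Interior Ahlfors regularity}

We first show that no cycle is concentrated on $\Sigma_T$.

\begin{lemma}\label{cycle}
Every $\F$-cycle $Z$ satisfies $\M(Z)\leqslant|G|\,Q\,\|Z\|(\R^N\setminus\Sigma_T)$.
\end{lemma}

\begin{proof}
For $g\in G\setminus\{0\}$, the chain $T_g=T+gZ$ is a competitor, and $\Sigma_{T_g}\setminus\Sigma_T=\Sigma_Z\setminus\Sigma_T$. At almost every point of $\Sigma_T\cap\Sigma_Z$ the two chains have the same tangent plane. For a common orientation, let $a\in G\setminus\{0\}$ and $b\in\F\setminus\{0\}$ be their multiplicities. Then the point is not in $\Sigma_{T_g}$ for $g=-b^{-1}a$. Summing \eqref{qm} over $g$ gives $\Hd(\Sigma_T\cap\Sigma_Z)\leqslant(|G|-1)Q\,\Hd(\Sigma_Z\setminus\Sigma_T)$.
\end{proof}

The next lemma is a local version. It gives the lower bound now, and it will be used again for the John condition.

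\begin{lemma}\label{decay}
There are $\theta_0>0$ and $C_1\geqslant1$, depending only on $N,G,Q$, with the following property. Let $Y$ be an $\F$-chain with no boundary in $B(y,2r)$, and put
\[\theta(s)=s^{-d}\|Y\|(B(y,s)),\qquad e(s)=s^{-d}\|Y\|(B(y,s)\setminus\Sigma_T).\]
If $\theta(2r)\leqslant\theta_0$, then $\theta(r)\leqslant\frac12\theta(2r)+C_1e(2r)$.
\end{lemma}

\begin{proof}
By \ref{slice} there is $t\in(r,2r)$ such that $Y'=Y\mres B(y,t)$ has $\M(\partial Y')\leqslant2^d\theta(2r)r^{d-1}$. If $\theta_0<2^{-d}$, then \ref{isop} gives an $\F$-chain $W$ with $\partial W=\partial Y'$ and $\M(W)\leqslant C\theta(2r)^{1+1/d}r^d$; when $d=1$ we take $W=0$. Lemma~\ref{cycle}, applied to $Y'-W$, gives
\[r^d\theta(r)\leqslant\M(Y')\leqslant\M(W)+|G|Q\big((2r)^de(2r)+\M(W)\big).\]
It remains to take $\theta_0$ small.
\end{proof}

\begin{prop}[Lower bound]\label{low}
Let $Y$ be an $\F$-chain carried by $\Sigma_T$. If $x\in\spt Y$ and $Y$ has no boundary in $B(x,r)$, then $\|Y\|(B(x,r))\geqslant\theta_0(r/2)^d$. Consequently $\Hd(\spt Y\setminus(\Sigma_Y\cup\spt\partial Y))=0$.
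\end{prop}

\begin{proof}
Choose $y\in B(x,r/2)$ at which the rectifiable set $\Sigma_Y$ has density one. We apply Lemma~\ref{decay} at $y$, where $e=0$. If $\theta(r/2)\leqslant\theta_0$, iteration gives $\theta(2^{-j}r)\to0$, which is impossible. This proves the bound. The last claim follows because $\|Y\|$ has density zero at $\Hd$-almost every point outside $\Sigma_Y$.
\end{proof}

Applied to the $m$ coordinates of $T$, this proves the first part of Theorem~\ref{AR}.

\subsection{Ahlfors regularity at the boundary}

Assume now Hypothesis H. For $0<s\leqslant r$,
\begin{equation}\label{cover}
\{y\in B(x,r):\dist(y,\Gamma)\leqslant s\}\text{ is covered by }C(r/s)^{d-\alpha}\text{ balls of radius }2s.
\end{equation}
Summing over the scales $s=2^{-j}r$, we get
\begin{equation}\label{integral}
\int_{B(x,r)}\dist(y,\Gamma)^{-k}\,dy\leqslant Cr^d+C\sum_{j\geqslant0}(2^{-j}r)^{N-k}2^{j(d-\alpha)}\leqslant Cr^d.
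\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{AR}]
Fix $x$ and $r$, a large integer $n$, and put $h=r/(3n)$. Among $n$ disjoint annuli we find $t\in[r+h,2r-2h]$ such that
\[\|T\|(\{y:t-h<|y-x|<t+2h\})\leqslant n^{-1}\|T\|(B(x,2r)).\]
For $0<\delta<h$, apply Lemma~\ref{FF} with $E=S$ and
\[\rho(y)=\min\{h,\max\{\delta,\dist(y,\Gamma)\}\},\qquad K=\{y\in\overline B(x,t):\dist(y,\Gamma)\geqslant\delta\}.\]
The set $K^*$ is a compact subset of $B(x,t+h)\setminus\Gamma$. So $\phi_\#T$ is a competitor, and \eqref{qmloc} gives $\|T\|(B(x,r))\leqslant Q\Hd(\phi(S)\cap B(x,t+h))$. We split the last set into three parts.

The part in $K$ lies in $\W^d_\rho$. The $d$-faces of an $N$-simplex $\Delta$ have measure at most $C\int_\Delta\rho^{-k}$, so by \eqref{integral} this part has measure at most
\[C\int_{B(x,2r)}\big(h^{-k}+\dist(y,\Gamma)^{-k}\big)\,dy\leqslant Cn^kr^d.\]
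The part in $\{t<|y-x|<t+h\}$ has measure at most $Cn^{-1}\|T\|(B(x,2r))$, by Lemma~\ref{FF} and the choice of $t$. The part in $\{\dist(\cdot,\Gamma)<\delta\}$ has measure at most $C\|T\|(\{\dist(\cdot,\Gamma)<2\delta\})$, which tends to $0$ with $\delta$.

Thus $\theta(r)=r^{-d}\|T\|(B(x,r))$ satisfies $\theta(r)\leqslant Cn^k+Cn^{-1}\theta(2r)$. Fix $n$ with $Cn^{-1}\leqslant1/2$ and iterate. Since $\theta(2^jr)\to0$ as $j\to\infty$, we obtain $\theta(r)\leqslant2Cn^k$.
\end{proof}

The following packing estimate will replace the lower bound near $\Gamma$.

\begin{lemma}\label{packing}
If the balls $B_i=B(x_i,r_i)$ are disjoint, centered on $S$, and contained in a ball of radius $r$, then $\sum_ir_i^d\leqslant Cr^d$.
\end{lemma}

\begin{proof}
If $B_i$ misses $\Gamma$, then $r_i^d\leqslant C\Hd(S\cap B_i)$. Otherwise $r_i^d\leqslant C\int_{B_i}\dist(y,\Gamma)^{-k}dy$. Sum these bounds, and use \eqref{upper} and \eqref{integral}.
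\end{proof}

\section{Flat balls}\label{s:flat}

\subsection{The degree of a chain in a flat ball}

Let $0<\beta\leqslant1/10$, let $B=B(x,r)$, and let $P$ be an oriented $d$-plane through $x$, with orthogonal projection $\pi$. We define a slab, an inner ball and a rim by
\[P_\beta=\{y:\dist(y,P)\leqslant2\beta r\},\qquad B^-=(1-3\beta)B,\qquad R=P_\beta\cap\overline{(1+\beta)B}\setminus B^-.\]
The rim lies within $7\beta r$ of the sphere $P\cap\partial B$, so it is covered by $C\beta^{1-d}$ balls of radius $\beta r$. Hence, if a set $E$ satisfies \eqref{upper} with constant $C'$, then
\begin{equation}\label{rim}
\Hd(E\cap R)\leqslant CC'\beta r^d.
\end{equation}
Let $\chi:\R^N\to[0,1]$ be $(\beta r)^{-1}$-Lipschitz, equal to $1$ on $(1-\beta)B$ and to $0$ outside $B$, and put
\[\psi(y)=y+\chi(y)(\pi(y)-y).\]
This map is the identity outside $B$, and it increases neither the distance to $x$ nor the distance to $P$. On $P_\beta$ it is $4$-Lipschitz and moves points by at most $2\beta r$.

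We say that a chain $Y$ is \emph{flat in $B$} if it has no boundary in $2B$ and $\spt Y\cap2B\subset P_\beta$.

\begin{lemma}\label{flatten}
Let $Y$ be flat in $B$.
\begin{enumerate}[label=(\alph*)]
\item $\psi_\#Y-Y$ is a cycle carried by $B$, and it bounds in $\overline B\cap P_\beta$.
\item In $B^-$ we have $\psi_\#Y=\deg(Y)[P]$ for a coefficient $\deg(Y)$. This degree is additive and commutes with linear maps of the coefficients.
\item In $B\setminus B^-$, the chain $\psi_\#Y$ is carried by $\psi(\spt Y\cap R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The difference in (a) is a cycle by \ref{push}. It equals $\psi_\#(Y\mres B)-Y\mres B$, so it is supported in the convex set $\overline B\cap P_\beta$, where it bounds a cone. If $y\in\spt Y$ and $\psi(y)\in B^-$, then $y\in(1-\beta)B$ and so $\psi(y)\in P$. Thus (b) follows from \ref{const}. If $\psi(y)\in B\setminus B^-$, then $y\in B\setminus B^-$, which gives (c).
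\end{proof}

\begin{lemma}\label{tangent}
Let $E$ be closed and $U$ open, with $\Hd(E\cap U)<\infty$. Suppose that, for some $c'>0$, we have $\Hd(E\cap B(y,r))\geqslant c'r^d$ whenever $y\in E$ and $B(y,r)\subset U$. Let $Y$ be a chain supported in $E$. Then for $\|Y\|$-almost every $x\in U$ there is a $d$-plane $P$ through $x$ such that
\begin{equation}\label{tan}
\sup\{\dist(y,P):y\in E\cap B(x,r)\}=o(r)\quad\text{as }r\to0.
\end{equation}
If $Y$ is a cycle, then at these points $\lk(Y,\sigma_r)\neq0$ for small $r$, where $\sigma_r$ is the sphere of center $x$ and radius $r/2$ in the $k$-plane through $x$ orthogonal to $P$.
\end{lemma}

\begin{proof}
By rectifiability and the density theorems, for $\|Y\|$-almost every $x\in U$ there are an oriented $C^1$ manifold $M\ni x$ and $g\neq0$ such that
\[\|Y-g[M]\|(B(x,r))+\Hd(E\cap B(x,r)\setminus M)=o(r^d).\]
Let $P$ be the tangent plane of $M$ at $x$. Fix $\delta\in(0,1)$. For small $r$, a point of $E\cap B(x,r)$ at distance at least $\delta r$ from $P$ would give $\Hd(E\cap B(x,2r)\setminus M)\geqslant c'(\delta r/2)^d$. This proves \eqref{tan}.

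Let $Y$ be a cycle and $\beta=1/10$. For small $r$, both $Y$ and $g[M]$ are flat in $B=B(x,r)$, and the second has degree $g$. The image of their difference under $\psi$ has mass $o(r^d)$ in $B^-$, so $\deg(Y)=g$. Therefore $\psi_\#Y$ meets the $k$-disc bounded by $\sigma_r$ only at $x$, transversally and with multiplicity $g$. As $\sigma_r$ misses $P_\beta$, Lemma~\ref{flatten}(a) and \ref{L1} give $\lk(Y,\sigma_r)=\lk(\psi_\#Y,\sigma_r)=\pm g$.
\end{proof}

\subsection{Existence of flat balls}

Let again $T$ be a Plateau-quasi-minimizer with boundary in a set $\Gamma$ satisfying Hypothesis H, and let $S=\spt T$. A ball $B=B(x,r)$ is \emph{$\beta$-flat} if $x\in S$, $4B\cap\Gamma=\emptyset$, and $S\cap4B$ lies within $\beta r$ of a $d$-plane $P$ through $x$. Then $T$ is flat in $B$.

\begin{prop}\label{flatballs}
There is $\beta_0\in(0,1/10]$ such that the following holds for $0<\beta\leqslant\beta_0$.
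\begin{enumerate}[label=(\alph*)]
\item In every $\beta$-flat ball, $\deg(T)\neq0$.
\item There is $c_\beta\in(0,1)$ such that every ball $B(z,s)$ that is centered on $S$ and misses $\Gamma$ contains a $\beta$-flat ball of radius at least $c_\beta s$.
\end{enumerate}
Here $\beta_0$ depends only on $N,G,Q,C_0,\alpha$, and $c_\beta$ depends also on $\beta$.
\end{prop}

\begin{proof}
(a) If $\deg(T)=0$ in $B=B(x,r)$, then \eqref{lower}, \eqref{qmloc}, Lemma~\ref{flatten} and \eqref{rim} give
\[cr^d\leqslant\|T\|(B)\leqslant Q\|\psi_\#T\|(B)\leqslant4^dQ\,\Hd(S\cap R)\leqslant C\beta r^d.\]
This is false for small $\beta$.

(b) Suppose not. After rescaling, there are quasi-minimizers $T_j$, with the same constants, such that $0\in S_j=\spt T_j$, the ball $U=B(0,1)$ misses $\Gamma_j$, and $U$ contains no $\beta$-flat ball for $T_j$ of radius at least $1/j$. By \ref{slice} and Theorem~\ref{AR}, there are $t_j\in(3/8,3/4)$ for which the chains $Y_j=T_j\mres B(0,t_j)$ have bounded masses and boundary masses. Along a subsequence, $Y_j\to Y$ in the flat norm, $S_j\cap\overline U\to E$ in the Hausdorff distance, and $\|T_j\|\to\mu$ weakly in $U$.

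The measure $\mu$ is carried by $E$, and $cr^d\leqslant\mu(B(y,r))\leqslant Cr^d$ when $y\in E$ and $B(y,r)\subset U$. Hence $\mu$ is comparable to $\Hd\mres E$ in $U$, and $E$ satisfies the assumptions of Lemma~\ref{tangent}. Also $\spt Y\subset E\cap\overline B(0,3/4)$.

We claim that $Y\neq0$. Otherwise, by the definition of the flat norm, there are chains $W_j$ with $\partial W_j=\partial Y_j$ and $\M(W_j)\to0$. Testing \eqref{qm} with $T_j-Y_j+W_j$ gives $\M(Y_j)\leqslant(Q+1)\M(W_j)$, which contradicts \eqref{lower}.

So \eqref{tan} holds at some $x\in E\cap\overline B(0,3/4)$. Fix $r<1/100$ such that $E\cap B(x,5r)$ lies within $\beta r/2$ of $P$, and take $x_j\in S_j$ tending to $x$. For large $j$ the ball $B(x_j,r)$ is $\beta$-flat for $T_j$, a contradiction.
\end{proof}

\section{Characterization by John domains of higher order}\label{s:John}

We now prove Theorem~\ref{main}. The implication (iii)$\Rightarrow$(i) is part of Proposition~\ref{exist}.

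\subsection{The direct implication}

We first translate the John condition into a statement on $d$-cycles near $S$.

\begin{lemma}\label{criterion}
Let $S$ be compact and $0<\eps<1$. Suppose that, for every scale function $\rho$, every polyhedral $\F$-cycle in $U_{\eps\rho}$ bounds in $U_\rho$. Then $\R^N\setminus S$ is a John domain of order $k-1$, with constant $1/\eps$.
\end{lemma}

\begin{proof}
Let $\sigma\neq0$ be a reduced $(k-1)$-cycle in $\R^N\setminus S$. Put
\[K=\{y:\dist(y,S)\leqslant\eps\dist(y,|\sigma|)\},\qquad\rho(y)=\dist(y,|\sigma|)+\dist(|\sigma|,S).\]
Then $K$ is compact, $U_{\eps\rho}$ is a neighborhood of $K$, and $U_\rho$ misses $|\sigma|$. By the assumption and \ref{L1}, no polyhedral cycle in $U_{\eps\rho}$ links $\sigma$. By \ref{L2}, $\sigma$ bounds a chain in $\R^N\setminus K$, and this chain satisfies \eqref{lens}.
\end{proof}

With Theorem~\ref{AR} and Lemma~\ref{criterion}, the next proposition proves (i)$\Rightarrow$(ii).

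\begin{prop}\label{key}
Let $T$ be a Plateau-quasi-minimizer with boundary in a set $\Gamma$ satisfying Hypothesis H, and let $S=\spt T$. There is $\eps>0$, depending only on $N,G,Q,C_0,\alpha$, such that for every scale function $\rho$, every polyhedral $\F$-cycle $Z$ in $U_{\eps\rho}$ bounds in $U_\rho$.
\end{prop}

\begin{proof}
We will choose a small $\beta\leqslant\beta_0$ and then a large integer $n$. Put
\[\kappa=\beta c_\beta/100,\qquad\Lambda=9/c_\beta,\qquad\eps=\kappa^{n+1}.\]
The constants $C$ below do not depend on $\beta$ or $n$.

\smallskip
\emph{Step 1. A cycle with controlled area.} Let $Z_1=Z^{\eps\rho}$ be given by Lemma~\ref{FFcycle}. It is homologous to $Z$ in $U_{2\eps\rho}$. In particular, if $y\in\spt Z_1$ and $z\in S$ is a nearest point, then
\begin{equation}\label{near}
|y-z|<2\eps\rho(y)\leqslant3\eps\rho(z).
\end{equation}
We claim that $E=S\cup\spt Z_1$ satisfies
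\begin{equation}\label{growth}
\Hd(E\cap B(y,r))\leqslant Cr^d\quad\text{for all }y\text{ and }r.
\end{equation}
For $S$ this is \eqref{upper}. For $\spt Z_1\subset\W^d_{\eps\rho}$ and $r\leqslant\eps\rho(y)/2$ it is \eqref{skel}. If $r>\eps\rho(y)/2$, then $\eps\rho\leqslant3r$ on $B(y,r)$. By \eqref{near}, the set $\spt Z_1\cap B(y,r)$ is then covered by balls $B(z,4\eps\rho(z))$, with $z\in S$, that lie in $B(y,Cr)$. Take a disjoint subfamily whose five-fold enlargements still cover this set. Apply \eqref{skel} in each enlarged ball, and sum with Lemma~\ref{packing}. This proves \eqref{growth}.

\smallskip
\emph{Step 2. Selection of flat balls.} For $j=1,\dots,n$ in turn, choose a maximal family of $\beta$-flat balls $B(x,r)$ satisfying
\begin{equation}\label{gen}
\tfrac12c_\beta\kappa^j\rho(x)\leqslant r\leqslant2\kappa^j\rho(x),
\end{equation}
disjoint from each other and from all the balls chosen before. We call them the balls of generation $j$. Let $B_i=B(x_i,r_i)$ be the finitely many balls of all generations, and let $\psi_i$, $B_i^-$, $R_i$ and $\deg_i$ be the associated objects of Section~\ref{s:flat}. If $y\in\spt Z_1\cap2B_i$, then $\dist(y,S)<4\eps\rho(x_i)\leqslant\beta r_i$ by \eqref{near} and \eqref{gen}. So $Z_1$ is flat in every $B_i$.

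We claim that each point $y\in\spt Z_1\setminus\bigcup_iB_i$ satisfies at least one of the following:
\begin{equation}\label{three}
y\in\bigcup_iR_i,\qquad\dist(y,\Gamma)\leqslant3\kappa\rho(y),\qquad\sum_i\mathbf 1_{\Lambda B_i}(y)\geqslant n.
\end{equation}
Suppose that the first two fail. Then $y$ lies in no ball $(1+\beta)B_i$. Let $z\in S$ be a nearest point to $y$. By \eqref{near}, $|y-z|\leqslant\kappa^n\rho(z)$, and it follows that $B(z,\kappa\rho(z))$ misses $\Gamma$.

Fix $j\in\{1,\dots,n\}$. By Proposition~\ref{flatballs}(b), the ball $B(z,\kappa^j\rho(z))$ contains a $\beta$-flat ball of radius at least $c_\beta\kappa^j\rho(z)$. This ball satisfies \eqref{gen}. By maximality it meets a ball $B_i$ of some generation $l\leqslant j$. Then $\rho(z)\leqslant2\rho(x_i)$, and
\[|y-x_i|<r_i+2\kappa^j\rho(z)\leqslant r_i+4\kappa^j\rho(x_i)\leqslant\big(1+8\kappa^{j-l}/c_\beta\big)r_i.\]
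If $l<j$, this puts $y$ in $(1+\beta)B_i$, which is excluded. So $l=j$ and $y\in\Lambda B_i$. We have found one such ball in each generation, which proves the claim.

\smallskip
\emph{Step 3. The exceptional set is small.} Define the compact set
\[X=\Big(\spt Z_1\setminus\bigcup_iB_i\Big)\cup\bigcup_i\big((E\cap R_i)\cup\psi_i(E\cap R_i)\big).\]
Let $y\in\R^N$ and $r\geqslant\rho(y)$, and let $I$ be the set of indices $i$ for which $\Lambda B_i$ meets $B(y,r)$. We have $\Lambda r_i\leqslant\rho(x_i)/5$. So for $i\in I$ we get $\rho(x_i)\leqslant2r+\rho(x_i)/5$, and hence $B_i\subset B(y,2r)$. By Lemma~\ref{packing}, $\sum_{i\in I}r_i^d\leqslant Cr^d$.

We estimate $X\cap B(y,r)$ according to \eqref{three}, using \eqref{growth} each time. By \eqref{rim}, the rims and their images contribute at most $C\beta\sum_{i\in I}r_i^d$. The points of the second kind lie within $6\kappa r$ of $\Gamma$, since $\rho\leqslant2r$ on $B(y,r)$; by \eqref{cover} they contribute at most $C\kappa^\alpha r^d$. The points of the third kind contribute at most
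\[\frac1n\sum_{i\in I}\Hd(E\cap\Lambda B_i)\leqslant\frac{C\Lambda^d}n\sum_{i\in I}r_i^d.\]
Altogether $\Hd(X\cap B(y,r))\leqslant C(\beta+\beta^\alpha+\Lambda^d/n)r^d$.

Fix $\tau>0$ such that $2C_1\tau\leqslant\theta_0$ and $(2C_1+1)\tau<c_1$, with the constants of Lemmas~\ref{decay} and~\ref{FFcycle}. Choosing first $\beta$ and then $n$, we obtain
\begin{equation}\label{small}
\Hd(X\cap B(y,r))\leqslant\tau r^d\quad\text{for all }y\in\R^N\text{ and }r\geqslant\rho(y).
\end{equation}

\emph{Step 4. Replacing the cycle by $T$ in the flat balls.} By Proposition~\ref{flatballs}(a), $\deg_i(T)$ is a non-zero vector of $G=\F^m$. So there is a linear map $\ell_i:G\to\F$ that sends it to $\deg_i(Z_1)$. Put $T_i=\ell_i(T)$ and $Y_i=Z_1-T_i$. Then $Y_i$ is flat in $B_i$, with degree zero, and $\spt Y_i\subset E$. Define
\[Z_2=Z_1+\sum_i\big((\psi_i)_\#Y_i-Y_i\big).\]
By Lemma~\ref{flatten}(a), this is a cycle homologous to $Z_1$ in $\spt Z_1\cup\bigcup_i\overline B_i$, which is contained in $U_{\rho/10}$.

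Outside the balls we have $Z_2=Z_1$, and in $B_i$ we have $Z_2=T_i+(\psi_i)_\#Y_i$. By Lemma~\ref{flatten}(b) and (c),
\begin{equation}\label{structure}
Z_2=T_i\ \text{ in }B_i^-,\qquad Z_2\text{ is carried by }X\text{ outside }\bigcup_iB_i^-.
\end{equation}
In particular $Z_2$ is carried by $\Sigma_T\cup X$. Moreover $\spt Z_2\subset X\cup\bigcup_i(\spt T_i\cap B_i^-)$, because $X$ is closed and contains each $S\cap\partial B_i^-$. Proposition~\ref{low}, applied to the chains $T_i$, then gives
\begin{equation}\label{support}
\Hd\mres\spt Z_2\leqslant\|Z_2\|+\Hd\mres X.
\end{equation}

\emph{Step 5. The new cycle bounds.} Fix $y\in\R^N$ and apply Lemma~\ref{decay} to $Z_2$. By \eqref{small} and \eqref{structure}, $e(r)\leqslant\tau$ for $r\geqslant\rho(y)$. For these radii, $\theta(2r)\leqslant2C_1\tau$ therefore implies $\theta(r)\leqslant2C_1\tau$. The first inequality holds for large $r$, since $Z_2$ has finite mass. Descending along the radii $2^j\rho(y)$, we get $\theta(\rho(y))\leqslant2C_1\tau$. With \eqref{small} and \eqref{support},
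\[\Hd(\spt Z_2\cap B(y,\rho(y)))\leqslant(2C_1+1)\tau\rho(y)^d<c_1\rho(y)^d.\]
This holds for every $y$, so $Z_2^\rho=0$ by Lemma~\ref{FFcycle}(b). By part (a) of that lemma, and since $\spt Z_2\subset U_{\rho/10}$, the cycle $Z_2$ bounds in $U_\rho$. Hence so do $Z_1$ and $Z$.
\end{proof}

\subsection{The converse implication}

Only a weak form of the John condition is needed here. For $x\in S$ and $\lambda>1$, define the non-tangential region
\[\K_\lambda(x)=\{y\in\R^N:|y-x|<\lambda\dist(y,S)\}.\]

\begin{lemma}\label{cones}
Suppose that $\R^N\setminus S$ is a John domain of order $k-1$ with constant $J$. Then every reduced $(k-1)$-cycle in $\K_\lambda(x)$ bounds in $\K_{\lambda'}(x)$, where $\lambda'=J+(J+1)\lambda$.
\end{lemma}

\begin{proof}
Let $\sigma$ be such a cycle and let $D$ be as in \eqref{lens}. For $y\in|D|$ there is $z\in|\sigma|$ with $|y-z|\leqslant J\dist(y,S)$. Then $|z-x|<\lambda\dist(z,S)\leqslant\lambda(J+1)\dist(y,S)$, and we add the two inequalities.
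\end{proof}

So the following proposition gives (ii)$\Rightarrow$(iii), and completes the proof of Theorem~\ref{main}.

\begin{prop}\label{converse}
Let $T$ be a chain with boundary in $\Gamma$ and with regular support $S$, where $\Hd(\Gamma)=0$. Suppose that there is $\lambda\geqslant2$ such that
\begin{equation}\label{weak}
\text{for every }x\in S,\text{ every reduced }(k-1)\text{-cycle in }\K_2(x)\text{ bounds in }\K_\lambda(x).
\end{equation}
If $A$ is large enough, depending only on $N$, $\lambda$ and the constant in \eqref{upper}, then $T$ is the only minimizer of \eqref{weighted}.
\end{prop}

\begin{proof}
Let $T'$ be a minimizer of \eqref{weighted}, and put $S'=\spt T'$, $Z=T'-T$ and $E=S\cup S'$. By Proposition~\ref{exist}, $T'$ is a Plateau-quasi-minimizer. By the first part of Theorem~\ref{AR}, $\|T'\|=\Hd\mres S'$ and $S'$ satisfies \eqref{lower}. The constant in this bound depends on $A$, but we only use it to apply Lemma~\ref{tangent} to $E$ and $Z$, with $U=\R^N\setminus\Gamma$.

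\smallskip
\emph{Step 1.} We show that for $\|Z\|$-almost every $x\in S$ there is $r_x>0$ such that
\begin{equation}\label{pay}
\Hd(B(x,r_x)\cap S'\setminus S)\geqslant c_1(4\lambda)^{-d}r_x^d.
\end{equation}
By Lemma~\ref{tangent}, for almost every such $x$ there is a small normal sphere $\sigma$ with $\lk(Z,\sigma)\neq0$ and $|y-x|<2\dist(y,E)$ for $y\in|\sigma|$. In particular $|\sigma|\subset\K_2(x)$, so $\sigma=\partial D$ with $|D|\subset\K_\lambda(x)$. The compact set $|D|$ does not contain $x$. Hence
\[\rho(y)=\frac1{2\lambda}\max\{|y-x|,\dist(x,|D|)\}\]
is a scale function, equal to $|y-x|/(2\lambda)$ on $|D|$. Let $Z^\rho$ be given by Lemma~\ref{FFcycle}. On $|\sigma|$ we have $\rho<\dist(\cdot,E)$, so $Z^\rho-Z$ bounds in $\R^N\setminus|\sigma|$. By \ref{L1}, $\lk(Z^\rho,\sigma)\neq0$, and $\spt Z^\rho$ must contain a point $y\in|D|$. Then
\[\Hd(E\cap B(y,\rho(y)))\geqslant c_1\rho(y)^d.\]
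This ball misses $S$, because $y\in\K_\lambda(x)$, and it lies in $B(x,2|y-x|)$. This proves \eqref{pay} with $r_x=2|y-x|$.

\smallskip
\emph{Step 2.} Put $a=\Hd(S'\setminus S)=\|Z\|(\R^N\setminus S)$. The radii $r_x$ are bounded, by \eqref{pay}. Choose disjoint balls $B(x_i,r_{x_i})$ whose five-fold enlargements cover $\|Z\|$-almost all of $S$. By \eqref{upper} and \eqref{pay},
\[\|Z\|(S)\leqslant\sum_i\Hd(S\cap B(x_i,5r_{x_i}))\leqslant C_2\,a,\]
where $C_2$ depends only on $N$, $\lambda$ and the constant in \eqref{upper}. On the other hand, the minimality of $T'$ gives
\[\|T'\|(S)+Aa\leqslant\|T\|(S)\leqslant\|T'\|(S)+\|Z\|(S).\]
Thus $Aa\leqslant C_2a$. If $A>C_2$, then $a=0$ and $\|Z\|(S)=0$, that is, $T'=T$.
\end{proof}

\section{Example of linearly contractible surfaces}\label{s:example}

A compact set $S$ is \emph{linearly contractible} if there is $L\geqslant1$ such that $S\cap B(x,r)$ can be contracted to a point inside $S\cap B(x,Lr)$, for all $x\in S$ and $r>0$. This condition does not refer to area or to a parametrization. Together with regularity, it is enough for quasi-minimality.

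\begin{prop}\label{contractible}
Let $T$ be a chain with boundary in a compact $\Hd$-null set. If its support $S$ is regular and linearly contractible, then $T$ satisfies (i), (ii) and (iii) of Theorem~\ref{main}.
\end{prop}

\begin{proof}
We use a standard retraction; compare \cite{Sem}. Take a Whitney triangulation of $\R^N\setminus S$ and send each vertex to a nearest point of $S$. Extend over the skeleta, in increasing dimension, by linear contractibility. This gives a continuous retraction $h:\R^N\to S$ with $|h(y)-y|\leqslant L'\dist(y,S)$, where $L'\geqslant1$ depends only on $N$ and $L$.

Let $\eps=1/(2L')$ and let $\rho$ be a scale function. For $y\in U_{\eps\rho}$, the segment $[y,h(y)]$ has length less than $\rho(y)/2$, so it lies in $U_\rho$. Since $S$ is contractible, the inclusion $U_{\eps\rho}\to U_\rho$ is null-homotopic. Lemma~\ref{criterion} gives (ii). Lemma~\ref{cones} and Propositions~\ref{converse} and~\ref{exist} give (iii) and (i).
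\end{proof}

\section{Generalization to quasisymmetric images}\label{s:qs}

\subsection{Quasisymmetric invariance}

\begin{proof}[Proof of Theorem~\ref{qs}]
Let $f:S\to S'$ be the homeomorphism between the supports. Its inverse is also quasisymmetric, and we let $\eta$ be a distortion function for both. Fix $x\in S$ and $x'=f(x)$. For $t>0$, define the compact sets
\[V_t=\bigcup_{z\in S}\overline B(z,t|z-x|)\subset\R^N,\qquad V'_t=\bigcup_{z'\in S'}\overline B(z',t|z'-x'|)\subset\R^{N'}.\]
By the triangle inequality,
\begin{equation}\label{nest}
V_{1/(\lambda+1)}\subset\R^N\setminus\K_\lambda(x)\subset V_{1/(\lambda-1)}\quad\text{for }\lambda>1,
\end{equation}
and similarly for $S'$.

Using a partition of unity subordinate to the balls $B(u,\dist(u,S)/2)$, $u\notin S$, extend $f$ to a continuous map $F:\R^N\to\R^{N'}$ such that $F(y)$ lies in the convex hull of $f(S\cap\overline B(y,3\dist(y,S)))$. If $z\in S$ and $|y-z|\leqslant t|z-x|$, then every point of $S\cap\overline B(y,3\dist(y,S))$ is within $4t|z-x|$ of $z$. Hence
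\begin{equation}\label{balls}
F\big(\overline B(z,t|z-x|)\big)\subset\overline B\big(f(z),\eta(4t)|f(z)-x'|\big).
\end{equation}
Extend $f^{-1}$ to a map $F':\R^{N'}\to\R^N$ in the same way.

Choose $t_1\in(0,1/3]$ with $\eta(4t_1)\leqslant1/3$. By Theorem~\ref{main}, Lemma~\ref{cones}, \eqref{alex} and \eqref{nest}, there is $t_2\in(0,t_1)$, independent of $x$, such that the restriction $\check H^d(V_{t_1};\F)\to\check H^d(V_{t_2};\F)$ is zero. Choose $t_3\in(0,1/3)$ with $\eta(4t_3)\leqslant t_2$. By \eqref{balls} we have maps
\[V'_{t_3}\xrightarrow{\ F'\ }V_{t_2}\hookrightarrow V_{t_1}\xrightarrow{\ F\ }V'_{1/3},\]
and their composition is zero on $\check H^d$. This composition sends each ball $\overline B(z',t_3|z'-x'|)$ into $\overline B(z',|z'-x'|/3)$, so it is homotopic to the inclusion along straight lines. Therefore the restriction $\check H^d(V'_{1/3};\F)\to\check H^d(V'_{t_3};\F)$ is zero.

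By \eqref{nest} and \eqref{alex} in $\R^{N'}$, the set $S'$ satisfies \eqref{weak}, with co-dimension $N'-d$ and $\lambda=1+1/t_3$. We conclude with Propositions~\ref{converse} and~\ref{exist}.
\end{proof}

\subsection{Characterization of quasi-minimal discs}

A set has \emph{bounded turning} if, for some $C$, any two of its points $a,b$ lie in a continuum of the set with diameter at most $C|a-b|$. It is \emph{linearly locally connected} if, in addition, any two of its points outside a ball $B(x,Cr)$ centered on it lie in a continuum of the set that avoids $B(x,r)$. It is \emph{Ahlfors $2$-regular} if its $\mathcal H^2$-measure in $B(x,r)$ is comparable to $r^2$, for all its points $x$ and all $r$ up to its diameter.

We use Wildrick's version \cite[Theorem 1.2]{Wil} of the uniformization theorem of Bonk and Kleiner \cite{BK}. It states that a bounded, Ahlfors $2$-regular, linearly locally connected metric space that is homeomorphic to the plane, and to which completion adds at least two points, is quasisymmetric to the open unit disc.

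\begin{thm}[Quasi-minimal discs]\label{discs}
Let $d=2$, $N\geqslant3$ and $G=\F$. Let $\Gamma$ be a Jordan curve satisfying Hypothesis H, and let $T$ be a chain with boundary in $\Gamma$ whose support $S$ is a closed topological disc with boundary curve $\Gamma$. Assume that $S$ and $\Gamma$ have bounded turning. Then $T$ is a Plateau-quasi-minimizer if and only if $S$ is Ahlfors $2$-regular and is a quasisymmetric image of the closed unit disc.
\end{thm}

\begin{proof}
The flat disc in $\R^3$ is a minimizer, so the condition is sufficient by Theorem~\ref{qs}. Conversely, let $T$ be a Plateau-quasi-minimizer. The constants below may depend on $S$ and $\Gamma$.

\smallskip
\emph{Step 1. $S$ is Ahlfors $2$-regular.} By Theorem~\ref{AR}, it remains to prove the lower bound for small balls centered at a point $x\in\Gamma$. Take $x'\in\Gamma$ with $|x-x'|\geqslant\frac12\diam\Gamma$, and let $t<\frac14\diam\Gamma$. The compact set $S\cap\partial B(x,t)$ separates $x$ from $x'$ in the disc $S$. So it contains a continuum meeting the two arcs of $\Gamma\setminus\{x,x'\}$, at points $a$ and $b$. Both arcs of $\Gamma$ from $a$ to $b$ have diameter at least $t$, so $|a-b|\geqslant ct$ by bounded turning. Hence $\mathcal H^1(S\cap\partial B(x,t))\geqslant ct$, and the coarea inequality \cite[2.10.25]{Fed} gives the lower bound.

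\smallskip
\emph{Step 2. $S$ is linearly locally connected.} Let $x\in S$ and $s>0$. Since $\Gamma$ has bounded turning, there is $L\geqslant2$, independent of $x$ and $s$, such that $\Gamma\setminus B(x,Ls)$ meets at most one component of $\Gamma\setminus\overline B(x,s)$. So all components $V$ of $S\setminus\overline B(x,s)$, except possibly one, satisfy $V\cap\Gamma\subset B(x,Ls)$.

Such a component is open and closed in $S\setminus\overline B(x,s)$. Thus $Y=T\mres V$ has its boundary in $\overline B(x,Ls)$, and $V\subset\spt Y$. By \ref{slice} and \eqref{upper}, there is $t\in(Ls,2Ls)$ such that the part $Y'$ of $Y$ outside $B(x,t)$ has $\M(\partial Y')\leqslant Cs$. Filling this boundary with \ref{isop} and applying Lemma~\ref{cycle}, we get $\M(Y')\leqslant Cs^2$. If $y\in V$ and $|y-x|\geqslant4Ls$, Proposition~\ref{low} gives $\M(Y')\geqslant c|y-x|^2$. Hence $V\subset B(x,Cs)$. All points of $S\setminus B(x,Cs)$ therefore lie in one component of $S\setminus\overline B(x,s)$, and this component is path-connected.

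\smallskip
\emph{Step 3.} A connected open subset of a closed disc stays connected when the boundary curve is removed, and $\mathcal H^2(\Gamma)=0$. So $S\setminus\Gamma$ is also linearly locally connected and Ahlfors $2$-regular. By Wildrick's theorem it is a quasisymmetric image of the open disc, and the map extends quasisymmetrically to the closures.
\end{proof}

\end{document}
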